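# Intrinsic Filters for Degenerate Diffusions: A Ball–Box Theorem in Small Observation Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $X$ be a smooth diffusion on a compact manifold, whose noise covariance is degenerate, of constant rank, and bracket generating. Its image under an embedding in Euclidean space is observed continuously, in white noise of small intensity $\varepsilon$. We prove that the conditional law of $X_t$ is asymptotically Gaussian, uniformly in time after a vanishing initial period. We construct a coordinate-free, finite-dimensional recursive filter which is asymptotically optimal in every tangent direction. Where the flag of Lie brackets has locally constant dimensions, the conditional standard deviation in its $k$-th layer has exact order $\varepsilon^{1-2^{-k}}$, and the limiting covariance is given by an explicit recursion of matrix square roots. The proof combines an entropy bound for a partially observed Lévy area with a subelliptic estimate for a stochastic Riccati equation.

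**AMS SUBJECT CLASSIFICATION:** Primary: 60G35, 58J65. Secondary: 53C17, 93E11

**KEY WORDS:** nonlinear filter, sub-Riemannian geometry, Lévy area, Stein kernel, Riccati equation, Bernstein–von Mises theorem

# 1 Overview

Darling [2], [3] proposed building nonlinear filters from the geometries induced by the state noise and the observation noise. He allowed the state noise to be degenerate, and derived approximate moments for a single update. Two questions lie behind that program. How does the geometry of a degenerate noise appear in the exact conditional law? Can an intrinsic finite-dimensional recursion follow that law for all time?

We answer both questions when the whole state is observed continuously in small noise. The geometry then determines the leading order of the error, including its exponents.

## 1.1 State Process

Let $N$ be a compact manifold without boundary, of dimension $p$. Let $X$ be a diffusion on $N$ with a smooth generator and any initial law. As in [3], its noise covariance $\alpha$ is assumed to have constant rank. We denote the rank by $n<p$ and the range by $E$.

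Let $E_k(x)$ be the span at $x$ of the Lie brackets of at most $k$ sections of $E$. We assume that $E_r=TN$ for some $r$. A point is **regular** if every $\dim E_k$ is constant near it. The regular points form a dense open set.

## 1.2 Observation

Let $\psi:N\to\mathbb R^q$ be a smooth embedding, and $B$ a Wiener process independent of $X$. We observe

$$dY_t=\psi(X_t)\,dt+\varepsilon\,dB_t,\qquad \mathcal Y_t\equiv\sigma(Y_s,\ s\le t).\tag{1}$$

Put $\gamma\equiv\varepsilon^{1/2}$. Averaging (1) over a time $\gamma^2$ gives a reading with error of order $\gamma$, which is the scaling of [2].

We identify $N$ with $\psi(N)$ and give it the induced metric. Then $\sigma\equiv\alpha^{1/2}$ is a smooth symmetric $q\times q$ matrix with range $E$. For a unique vector field $\xi$ we may write $dX=\xi(X)\,dt+\sigma(X)\circ dW$.

## 1.3 Shape of the Conditional Distribution

At a regular point let $H_k\equiv E_k\ominus E_{k-1}$, with $H_1=E$. For $a\in E$, the Lie bracket followed by projection defines a linear map $\mathrm{ad}_a:H_k\to H_{k+1}$. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $\sigma$ on $E$, with eigenvalues $s_i$. Define positive definite operators $P_k$ on $H_k$ by $P_1\equiv\sigma$ and

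$$P_2^2\equiv\sum_{i<j}\frac{s_is_j(s_i^2+s_is_j+s_j^2)}{2(s_i+s_j)}\,(\mathrm{ad}_{e_i}e_j)^{\otimes2},\qquad P_{k+1}^2\equiv\frac12\sum_i s_i^2\,\mathrm{ad}_{e_i}P_k\,\mathrm{ad}_{e_i}^*\quad(k\ge2).\tag{2}$$

Theorem 6.2 says that, at regular points, the conditional law of $X_t$ is asymptotically Gaussian with covariance

$$\varepsilon P_1\ \oplus\ \varepsilon^{3/2}P_2\ \oplus\ \varepsilon^{7/4}P_3\ \oplus\cdots\oplus\ \varepsilon^{2-2^{1-r}}P_r .$$

For comparison, a sub-Riemannian ball of radius $\gamma$ has sides $\varepsilon^{k/2}$ [13]. The conditional law occupies a box with sides $\varepsilon^{1-2^{-k}}$.

The exponents can be understood as follows. A signal of diffusivity $d$, observed as in (1), has filtering variance $\varepsilon\sqrt d$. An error in layer $k$ tilts the plane along which the state moves. Its variance therefore acts as the diffusivity of layer $k+1$.

## 1.4 An Intrinsic Filter

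Section 2.2 constructs a recursive filter from the generator and $\psi$ alone. Theorem 6.1 shows that it computes a Gaussian approximation to the conditional law with vanishing relative error in every tangent direction, uniformly in time after a vanishing initial period. That theorem does not require regularity.

We do not treat partial or discrete-time observations, and we do not identify the exponents at singular points.

## 1.5 Earlier Work

For nondegenerate state noise, the rate $\varepsilon^{1/2}$ and the efficiency of simple filters are classical; see Picard [15], [16]. The closest degenerate problem known to us is that of Milheiro de Oliveira and Picard [12], where noise reaches a second coordinate through the drift. The recent expansions of Kurisaki [8] concern small state noise. Ge, van Goor and Mahony [4] design extended Kalman filters for a given connection. We know of no earlier determination of the filter along a bracket flag. That Lévy area obstructs approximation goes back to Clark and Cameron [1].

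Several tools are borrowed. A Kalman filter linearized along an auxiliary observer appears in Johansen and Fossen [6]. Finite recursions for conditional means of iterated integrals appear in Marcus and Willsky [11]. Section 4 rests on an inequality of Ledoux, Nourdin and Peccati [9]. Proposition 5.2 follows the pattern of Kohn's commutator estimates [7], and uses the roughness of Brownian paths in the manner of Hairer and Pillai [5].

# 2 The Filter and Its Error Equations

## 2.1 Geometric Notation

Let $V$ be the orthogonal complement of $E$ in $TN$, and $\Pi$ the orthogonal projection of $\mathbb R^q$ onto $V$. We call $E$ horizontal and $V$ vertical. Define $\beta:\Lambda^2E\to V$ by $\beta(a\wedge a')\equiv\Pi[a,a']$, and put

$$S(a\wedge a')\equiv\sigma a\wedge a'+a\wedge\sigma a',\qquad \Gamma(a')a\equiv S^{-1}(a\wedge\sigma^2a'),$$

$$Q(e_i\wedge e_j)\equiv\frac{s_is_j(s_i^2+s_is_j+s_j^2)}{2(s_i+s_j)}\,e_i\wedge e_j .\tag{3}$$

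The vectors $e_i\wedge e_j$, $i<j$, are orthonormal. The positive operator $Q$ is smooth, being a rational function of $S$ and $\sigma\wedge\sigma$. At regular points, $\beta Q\beta^*=P_2^2$. Finally put

$$\omega_k\equiv\varepsilon^{-2^{1-k}},\qquad\theta\equiv\varepsilon^{2^{-r}},\qquad\text{so that}\quad\omega_{k+1}^2=\omega_k,\quad\omega_2=\gamma^{-1},\quad\omega_r=\theta^{-2}.$$

## 2.2 Construction

A **run** of the filter begins at each time $j\theta$, $j\ge1$, and supplies the output during $[(j+1)\theta,(j+2)\theta)$. At most two runs are active at once. We describe one run, measuring time from its start.

Let $m_0$ be a point of $N$ nearest to $\varepsilon^{-1}(Y_0-Y_{-\varepsilon})$, and solve

$$dm=\xi(m)\,dt+\sigma(m)\circ d\nu,\qquad d\nu\equiv\varepsilon^{-1}(dY-m\,dt).\tag{4}$$

Coefficients without arguments are evaluated at $m_t$. Projecting the derivative flow gives a transport $\tau_t:V_{m_0}\to V_{m_t}$. That is, $U_t=\tau_tU_0$ solves

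$$\Pi\circ dU=\Pi\circ\Big(\nabla_U\xi\,dt+\sum_i\nabla_U\sigma_i\circ d\nu^i\Big),\tag{5}$$

where the $\sigma_i$ are the columns of $\sigma$ and $\nabla$ is the Levi-Civita connection.

For vertical vectors and covariances, write $DU\equiv\tau\,d(\tau^{-1}U)$ and $DK\equiv\tau\,d(\tau^{-1}K\tau^{-*})\tau^*$. For tensors on $E$, let $D$ be the Itô differential in a frame which is parallel for the projection of $\nabla$ to $E$. Define $\lambda_t:E\to\Lambda^2E$, $\hat u_t\in V$ and $K_t:V\to V$, all initially zero, by

$$D\lambda=\gamma^{-1}\Gamma(d\nu)-\varepsilon^{-1}\lambda\sigma\,dt,\tag{6}$$

$$D\hat u=\gamma^{-1}\beta\lambda\sigma\,d\nu+K(\Pi\,d\nu-\hat u\,dt),\qquad DK=(\varepsilon^{-1}\beta Q\beta^*-K^2)\,dt.\tag{7}$$

The **state estimate** and its **covariance** on $T_{m_t}N=E\oplus V$ are

$$\hat X_t\equiv\exp_{m_t}(\varepsilon\hat u_t),\qquad \Xi_t\equiv\varepsilon\sigma\oplus\varepsilon^2(1+K_t).$$

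## 2.3 Moving Frames

For the proofs, take a local orthonormal frame $F=(F_1,\dots,F_p)$ whose first $n$ members span $E$. Write $[F_i,F_j]=\sum_kc_{ij}^kF_k$, and regard $c$ as a bilinear map on $\mathbb R^p$. A prime on a vector or on $c$ denotes the vertical part.

Let $dw$ be the horizontal part of the Itô differential $F(m)^*d\nu$. From now on, let $dW$ denote the horizontal part of $F(X)^*dW$, and let $\sigma$ be a positive definite $n\times n$ matrix. For one and the same smooth function $b$,

$$F(X)^*\circ dX=b(X)\,dt+\sigma(X)\circ dW,\qquad F^*\circ dm=b\,dt+\sigma\circ dw.\tag{8}$$

Equation (5) becomes

$$dU=(\circ dC)U\equiv c'(U,F^*\circ dm)+(\partial_Ub')\,dt.\tag{9}$$

Let $\Phi_a$ be the time-one flow of $\sum a^iF_i$. While $X$ is near $m$, define the error $\eta=(h,v)\in\mathbb R^n\oplus\mathbb R^{p-n}$ by

$$X=\Phi_h(\Phi_v(m)).$$

A symbol such as $O(h^2)$ denotes a smooth function in the ideal generated by the products $h_ih_j$. A list such as $(dW,dw)$ denotes the vector of those differentials.

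## 2.4 Lemma

*If $x=\Phi_a(y)$ and $J=F(y)^*dy$, then*

$$F(x)^*dx=J+da-c_y\big(a,J+\tfrac12da\big)+O(a^2)(J,da).\tag{10}$$

**Proof:** Put $x(s)=\Phi_{sa}(y)$ and $J(s)=F(x(s))^*dx(s)$. The structure equation of the coframe gives $\partial_sJ=da-c_{x(s)}(a,J(s))$. Integrate over $[0,1]$ and iterate once. ◊

## 2.5 Proposition

*Let $d\mathcal A\equiv h\wedge(\sigma\circ dw+\frac12\circ dh)$. There are a bilinear map $l_1$ and a linear map $l_2$, depending smoothly on $m$, such that*

$$dh=\sigma\circ(dW-dw)+O(\eta)\circ(dW,dw,dt),\tag{11}$$

$$\begin{aligned}dv={}&(\circ dC)v+\beta\circ d\mathcal A+\beta\,l_1(h,v)\circ(dW,dw)+l_2(v)\big[h\wedge\sigma\circ(dW+dw)\big]\\&+[O(h^2)+O(v^2)]\circ(dW,dw)+[O(h)+O(v^2)]\,dt.\end{aligned}\tag{12}$$

**Proof:** At $\eta=0$, the differential $d\eta$ is the difference of the two expressions in (8). This gives (11).

All differentials in this proof are Stratonovich, and $\simeq$ means equality up to terms of the kind in the second line of (12). Put $\bar m=\Phi_v(m)$ and $F(\bar m)^*d\bar m=(J_1,J')$.

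Apply (10) to $X=\Phi_h(\bar m)$. The vertical part of $F(X)^*dX$ is $b'(X)dt$, so $J'=O(1)dt+O(h)(dW,dw)$. Hence $c'(h,J')\simeq0$, and

$$J'\simeq b'(\bar m)\,dt+\beta(\bar m)\big[h\wedge(J_1+\tfrac12dh)\big].$$

Now apply (10) to $\bar m=\Phi_v(m)$. We get $J_1=\sigma\,dw+O(v)(dW,dw)+O(1)dt$, and

$$dv-\tfrac12c'(v,dv)\simeq J'-b'(m)\,dt+c'(v,F^*dm).$$

Together these give $dv\simeq(dC)v+(\beta+O(v))\,d\mathcal A+\beta\,O(hv)(dW,dw)$. Substitute (11) into the term $O(v)\,d\mathcal A$ to obtain (12). ◊

Resolving $d\nu$ along $E$, along $V$ and along a normal frame, we find

$$dw=\frac{h+O(\eta^2)}{\varepsilon}dt+dB^1,\quad dy=\frac{v+O(\eta^2)}{\varepsilon}dt+dB',\quad dy^\perp=\frac{O(\eta^2)}{\varepsilon}dt+dB^\perp.\tag{13}$$

The processes $(w,y,y^\perp)$ carry the same information as $Y$ during the run. By Lévy's characterization, $W,B^1,B',B^\perp$ are independent Wiener processes. The pair $(X,m)$ is a function of $(W,B^1)$ alone.

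# 3 Reduction to a Lévy Area

## 3.1 Orders of Magnitude

In Sections 3–5 we study one run on $[0,T]$, where $\theta\le T\le2\theta$. The initial values are nonrandom, with $|X_0-m_0|\le\gamma\log(1/\varepsilon)$. All bounds are uniform in these data.

An event is **negligible** if its probability is $O(\varepsilon^j)$ for every $j$. Following a convention of random matrix theory, write $Z\prec a$, or $Z=O_\prec(a)$, if $\{\sup_{t\le T}|Z_t|>\varepsilon^{-\kappa}a\}$ is negligible for each $\kappa>0$.

Off a negligible event, $X$ stays in one chart during the run. We extend all coefficients from that chart to $\mathbb R^p$, keeping them and their derivatives bounded and $\sigma$ uniformly positive.

The Burkholder inequality and a union bound show that, for adapted $f\prec a$, any Wiener process $W$, and $\Delta\ge\varepsilon$,

$$\sup_{|I|\le\Delta}\Big|\int_If\,dW\Big|\prec a\Delta^{1/2}.\tag{14}$$

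Next suppose that $dZ=-\omega L_tZ\,dt+O_\prec(a)\,dt+O_\prec(a')\,dW$. Here $1\le\omega\le\varepsilon^{-1}$, $L\prec1$, and the symmetric part of $L$ is at least $c>0$. Variation of constants, integration by parts and (14) give

$$|Z_t|\le e^{-c\omega(t-s)}|Z_s|+O_\prec(a/\omega+a'/\sqrt\omega).\tag{15}$$

We work provisionally under the assumption

$$\eta\prec\gamma.\tag{16}$$

It is proved in the last step of Proposition 3.5.

## 3.2 Fast Variables

Put $G\equiv\gamma^{-1}\sigma^{1/2}$ and $\bar v\equiv v/\gamma$. Define $\zeta$, $z$ and $\delta$ by

$$z=\sigma^{1/2}\zeta,\qquad h=\gamma z+\varepsilon\delta,\qquad\delta_0=0,\qquad d\zeta=G(dW+\delta\,dt-dw).$$

With $d\tilde W\equiv dW+\delta\,dt$ and $d\tilde B\equiv dw-\gamma^{-1}z\,dt$, we have

$$d\zeta=G(d\tilde W-dw),\qquad dw=G\zeta\,dt+d\tilde B.\tag{17}$$

By (13), $d\zeta=-\varepsilon^{-1}\sigma\zeta\,dt+G(dW-dB^1)+O_\prec(\gamma^{-1})dt$. Hence $\zeta\prec1$ by (15). Likewise (6) gives $\lambda\prec1$.

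Let "const", "lin" and "quad" denote homogeneous polynomials of degree 0, 1 and 2, with coefficients smooth in $m$. Itô's formula and (11) give

$$\begin{aligned}dz&=\gamma^{-1}\sigma(d\tilde W-dw)+\mathrm{lin}(z)\,dw+[\gamma^{-1}\mathrm{const}+O_\prec(1)]\,dt,\\ d\lambda&=\gamma^{-1}\Gamma(dw)-\varepsilon^{-1}\lambda\sigma\,dt+\mathrm{lin}(\lambda)\,dw+[\gamma^{-1}\mathrm{const}+O_\prec(1)]\,dt,\end{aligned}\tag{18}$$

$$d\delta=-\varepsilon^{-1}\sigma\delta\,dt+[\gamma^{-1}\mathrm{lin}(z,h/\gamma,\bar v)+O_\prec(1)](dW,dw)+O_\prec(\varepsilon^{-1})\,dt.\tag{19}$$

Thus $\delta\prec1$, and the drifts of $\tilde W$ and $\tilde B$ are $O_\prec(1)$.

Switch these drifts off when they first exceed $\theta^{-1/4}$, or when the chart is left. Let $\tilde{\mathrm P}$ be the Girsanov measure which removes them. Both densities between $\mathrm P$ and $\tilde{\mathrm P}$ are $1+O(\theta^{1/4})$ in $L^2$. The two measures therefore have the same negligible events, and their total variation distance is $O(\theta^{1/4})$.

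From now on $(m,w,\zeta)$ denotes the solution of the closed system formed by (17) and the second equation of (8). This changes the processes only on a negligible event. We work under $\tilde{\mathrm P}$ until further notice. The pair $(B',B^\perp)$ remains a Wiener process independent of $(W,B^1)$.

We make one adjustment at time $t_0\equiv\varepsilon\log^2\varepsilon$. The system (17) is linear in $\zeta$, with bounded coefficients adapted to $w$. Hence [10, Chapter 12] the law of $\zeta_t$ given $w_{[0,t]}$ is $N(\mu_t,R_t)$, where

$$\dot R=G^2-RG^2R,\quad R_0=0,\qquad d\mu=-RG^2\mu\,dt-(1-R)G\,dw.$$

Here $0\le R\le1$, and $\frac{d}{dt}\mathrm{tr}(1-R)\le-\mathrm{tr}\,G^2(1-R)$. By this and (15), $1-R_{t_0}$ and $\mu_{t_0}$ are $O_\prec(\varepsilon^j)$ for every $j$.

At time $t_0$, restart $\zeta$ from $R^{-1/2}(\zeta-\mu)$, and adjust $\delta$ accordingly. The jump affects none of our estimates. Now $\zeta_{t_0}$ is exactly standard normal and independent of $w_{[0,t_0]}$.

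## 3.3 Lemma (Time Reversal)

*Put $d\hat W\equiv d\tilde W-G\zeta\,dt$. On $[t_0,T]$, the increments of $w$ and of $\hat W$ are Wiener processes, and $\zeta_T$ is standard normal. These three objects and $w_{[0,t_0]}$ are independent. Moreover*

$$\zeta_s=\bar\zeta_s+L(s,T)\zeta_T-\int_s^TL(s,t)G_t\,d\hat W_t,\qquad\|L(s,t)\|\le e^{-c(t-s)/\varepsilon},\tag{20}$$

*where $\bar\zeta$ and $L$ are functions of $w$.*

**Proof:** This is a form of the backward smoothing equation for a Kalman model. Condition on $w_{[0,t_0]}$. As reference measure take Lebesgue measure for $\zeta_{t_0}$ and independent Wiener measures for $\tilde W$ and $w$. Up to a constant, the logarithm of the density is

$$-\tfrac12|\zeta_{t_0}|^2+\int G\zeta\cdot dw-\tfrac12\int|G\zeta|^2dt=-\tfrac12|\zeta_T|^2+\int G\zeta\cdot\overleftarrow{d\tilde W}-\tfrac12\int|G\zeta|^2dt.$$

The arrow denotes a backward Itô integral. The identity follows from $d(\frac12|\zeta|^2)=G\zeta\cdot(d\tilde W-dw)+\mathrm{tr}\,G^2dt$.

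Given $(\tilde W,w)$, the map $\zeta_{t_0}\mapsto\zeta_T$ is a translation. Given $(w,\zeta_T)$, the last two terms are the logarithm of a backward Girsanov density with affine drift, which has mean one. This proves the assertions about the laws. Solving $d\zeta=G^2\zeta\,dt+G\,d\hat W-G\,dw$ backward gives (20). ◊

Consequently (14) holds for integrals against $dw$ whose integrands are adapted to $w$. Indeed, on $[0,t_0]$ the drift of $w$ has total size $O_\prec(\gamma)$.

In particular $m$ and $\tau^{\pm1}$ have increments $O_\prec(\Delta^{1/2})$ over intervals of length $\Delta\ge\varepsilon$, and $\tau^{\pm1}\prec1$. The same holds if a bounded linear drift is added to (9).

## 3.4 Lemma (Averaging)

Put $\chi\equiv(z,\lambda)$. For fixed $m$, let a bar denote the mean under the centered Gaussian invariant law of

$$dz=-\sigma z\,dt+\sigma(d\tilde W-d\tilde B),\qquad d\lambda=(\Gamma(z)-\lambda\sigma)\,dt+\Gamma(d\tilde B).\tag{21}$$

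Call $Z$ **slow** if $Z\prec1$ and $dZ=O_\prec(1)(d\tilde W,d\tilde B)+O_\prec(\gamma^{-1})dt$. Smooth functions of $m$, the process $\bar v$, and products of slow processes are slow.

*For slow $Z$, a polynomial $f(\chi)$ with coefficients smooth in $m$, and $\Delta\ge\varepsilon$,*

$$\sup_{|I|\le\Delta}\Big|\int_IZ\,(f-\bar f)\,dt\Big|\prec\gamma\Delta^{1/2}.\tag{22}$$

*If $M:\mathbb R^n\to\Lambda^2\mathbb R^n$ is defined by $Ma\equiv S^{-1}(\sigma z\wedge\sigma a)-\lambda\sigma a$, then $\overline{MM^*}=Q$.*

**Proof:** We use the standard corrector argument. The drift in (21) is linear and stable. Its generator $\mathcal G$ therefore admits a polynomial solution of $\mathcal Gg=f-\bar f$, smooth in $m$. By (17) and (18),

$$d(\varepsilon Zg)=Z(f-\bar f)\,dt+O_\prec(\gamma)(d\tilde W,d\tilde B,dt).$$

Now (22) follows from (14).

In the stationary system (21), $z\sim N(0,\sigma)$. The innovation $dw=z\,dt+d\tilde B$ is a Wiener process whose past is independent of the present value of $z$. In an eigenbasis of $\sigma$, put $L_{ij}=\int_{-\infty}^te^{-s_i(t-s)}dw^j_s$, which has variance $1/(2s_i)$. Then

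$$Me_i=-\sum_j\frac{s_is_j}{s_i+s_j}(z_j+s_jL_{ij})\,e_i\wedge e_j.$$

For fixed $i$ the summands are independent. So $\overline{MM^*}$ is diagonal, with entries

$$\Big(\frac{s_is_j}{s_i+s_j}\Big)^2\Big(s_i+s_j+\frac{s_j^2}{2s_i}+\frac{s_i^2}{2s_j}\Big).$$

These agree with (3). ◊

## 3.5 Proposition

Let $M^0_s\equiv0$ for $s<t_0$. For $s\ge t_0$, let $M^0_s$ be obtained from $M_s$ by deleting the term $L(s,T)\zeta_T$ in (20).

*Assumption (16) holds. There is a smooth $A(m):\mathbb R^{p-n}\to\Lambda^2\mathbb R^n$ with the following property. Let $d\Psi=(\circ dC+\beta A\,dt)\Psi$ and $\Psi_0=1$. Then $u\equiv v/\varepsilon$ satisfies $u=\bar x+x+O_\prec(1)$, where*

$$\bar x_t\equiv\Psi_t\Big(u_0+\gamma^{-1}\!\int_0^t\Psi^{-1}\beta\lambda\sigma\,dw\Big),\qquad x_t\equiv\gamma^{-1}\Psi_t\int_0^t\Psi^{-1}\beta M^0\,\overleftarrow{d\hat W}.\tag{23}$$

*Both $\bar x$ and $x$ are $O_\prec(\gamma^{-1})$.*

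**Proof: Step I.** Let $A$ be arbitrary for now. A **coefficient** is a finite sum of entries of $\Psi^{-1}$ multiplied by smooth functions of $m$. A coefficient $Z$ is slow, and $dZ=\sum_i Z_i\,dw^i+O_\prec(1)dt$, where the $Z_i$ are coefficients. Write $dU\approx dU'$ if $\int Z\circ d(U-U')\prec1$ for every coefficient $Z$. We need three rules.

(a) We have $O_\prec(1)(d\tilde W,d\tilde B,dt)\approx0$. By (22), $\gamma^{-1}f(\chi,\bar v)\,dt\approx\gamma^{-1}\bar f(\bar v)\,dt$ for every polynomial $f$. Odd Gaussian moments vanish, and $dw=\gamma^{-1}z\,dt+d\tilde B$. Hence

$$\gamma^{-1}\mathrm{lin}(\chi)\,dt\approx0,\qquad\mathrm{quad}(\chi)\,dw\approx0.$$

(b) We have $d(\mathrm{quad}(\chi))\approx0$. Indeed, integration by parts against a coefficient leaves a boundary term $O_\prec(1)$ and terms covered by (a).

(c) Let $f_i(h,v)$ be quadratic forms with mixed parts $f_i^{\mathrm{mix}}(h,v)$. Then

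$$\varepsilon^{-1}\sum_if_i\circ dW^i\ \approx\ \varepsilon^{-1}\sum_if_i\circ dw^i\ \approx\ \tfrac12\sum_if_i^{\mathrm{mix}}(\sigma e_i,u)\,dt.$$

To see this, pass to Itô form and use $h/\gamma=z+O_\prec(\gamma)$. Up to $O_\prec(1)$, the two drifts are

$$\frac1{2\gamma}\sum_i\partial_zf_i\cdot\sigma e_i\qquad\text{and}\qquad\frac1\gamma\sum_i\Big(f_iz_i-\frac12\partial_zf_i\cdot\sigma e_i\Big),$$

with $f_i$ evaluated at $(z,\bar v)$. Gaussian integration by parts shows that both have the stated mean. Also $\varepsilon^{-1}O(\eta^3)\circ(dW,dw)\approx0$ by (a).

**Step II.** Divide (12) by $\varepsilon$. By (a) and (c), its second line contributes nothing. The term containing $l_2$ contributes nothing either, because $\sum_i\sigma e_i\wedge\sigma e_i=0$. Thus, for a smooth $A_1$,

$$du\approx(\circ dC)u+\beta A_1u\,dt+\varepsilon^{-1}\beta\circ d\mathcal A.\tag{24}$$

Substituting $h=\gamma z+\varepsilon\delta$ gives

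$$\varepsilon^{-1}d\mathcal A=z\wedge\big(\gamma^{-1}\sigma\circ dw+\tfrac12\circ dz\big)+\delta\wedge(\sigma\circ dw+\gamma\circ dz)+\tfrac\gamma2d(z\wedge\delta)+\tfrac\varepsilon2\delta\wedge\circ d\delta.$$

The third term is $\approx0$ by integration by parts, and the fourth by (19).

In the second term, $\sigma\circ dw+\gamma\,dz=\sigma\,d\tilde W+O_\prec(\gamma)d\tilde B+O_\prec(1)dt$. Only the Stratonovich correction survives. By (19) it is $[\gamma^{-1}\mathrm{lin}(z,\bar v)+O_\prec(1)]dt\approx A_2u\,dt$, for a smooth $A_2$.

In the first term, the Stratonovich correction of order $\varepsilon^{-1}$ is a multiple of $\sum_i\sigma e_i\wedge\sigma e_i=0$. So (18) and (a) give

$$\varepsilon^{-1}d\mathcal A\approx\frac1{2\gamma}\,z\wedge\sigma(d\tilde W+dw)+A_2u\,dt.\tag{25}$$

**Step III.** Apply (b) to $z\wedge\sigma z$ and to $\lambda z$. Their Itô terms of order $\varepsilon^{-1}$ vanish, since $\sum_i\sigma e_i\wedge\sigma^2e_i=0$. By (18) and (a),

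$$\gamma^{-1}\big[z\wedge\sigma^2(d\tilde W-dw)-\sigma z\wedge\sigma(d\tilde W-dw)\big]\approx0,\qquad\gamma^{-1}\big[\Gamma(dw)z+\lambda\sigma(d\hat W-dw)\big]\approx0.$$

Apply $S$ to the first term on the right of (25), and subtract half the first relation. Then apply $S^{-1}$ and use the second relation. We obtain

$$\frac1{2\gamma}z\wedge\sigma(d\tilde W+dw)\approx\frac1\gamma\big[S^{-1}(\sigma z\wedge\sigma\,d\tilde W)+\Gamma(dw)z\big]\approx\frac1\gamma\big[M\,d\hat W+\lambda\sigma\,dw\big].$$

Here $\sigma z\wedge\sigma\,d\tilde W=\sigma z\wedge\sigma\,d\hat W$, because $\sigma z\wedge\sigma z=0$.

Neither $A_1$ nor $A_2$ depends on $A$. Choose $A=A_1+A_2$. Then (24) gives

$$\Psi_t^{-1}u_t=\Psi_t^{-1}\bar x_t+\gamma^{-1}\int_0^t\Psi^{-1}\beta M\,d\hat W+O_\prec(1).$$

**Step IV.** The covariation of $\Psi^{-1}\beta M$ with $\hat W$ comes only from $z$. It contains the factor $\sum_i\sigma^2e_i\wedge\sigma e_i=0$. Hence on $[t_0,T]$ the forward and backward integrals agree.

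The interval $[0,t_0]$ contributes $O_\prec(1)$. So does the replacement of $M$ by $M^0$: given $(w,\zeta_T)$, it changes the expression by a Wiener integral of variance $O_\prec(1)$, by (20). This proves (23). The bounds on $\bar x$ and $x$ follow from Lemma 3.3 and (14).

**Step V.** It remains to remove assumption (16). Fix a small $\kappa>0$. Stop when $|\eta|$ first reaches $\varepsilon^{-\kappa}\gamma$, and switch off the Girsanov drifts at that time too.

Every remainder above depends polynomially, with bounded degree, on the bound for $|\eta|/\gamma$. Up to the stopping time, our conclusions therefore hold with remainders multiplied by $\varepsilon^{-C\kappa}$, where $C$ does not depend on $\kappa$. For small $\kappa$, it is still a negligible event that the drifts reach $\theta^{-1/4}$.

The bounds on $z$, $\bar x$ and $x$ suffer no loss, because their equations under $\tilde{\mathrm P}$ do not involve $\eta$ after time zero. Hence, up to the stopping time,

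$$\eta=(\gamma z,\ \varepsilon\bar x+\varepsilon x)+O_\prec(\varepsilon^{1-C\kappa})\prec\gamma.$$

Stopping before $T$ is therefore negligible. ◊

# 4 Gaussian Replacement of the Area

Given $w$, the signal $x$ is a quadratic functional of a Wiener process. The higher layers of the filter are sensitive to its fine structure. We shall show that its whole noisy record is close in entropy to a Gaussian record.

## 4.1 Notation

Throughout this section we condition on $w$. Let $\mathbb H\equiv L^2([0,T];\mathbb R^{p-n})\oplus\mathbb R^{p-n}$. Define $\phi_s:\Lambda^2\mathbb R^n\to\mathbb H$ by

$$\phi_s\equiv\big(1_{\{\cdot\,\ge s\}}\Psi_\cdot\Psi_s^{-1}\beta_s,\ \Psi_T\Psi_s^{-1}\beta_s\big).$$

Define $\phi^0_s$ in the same way, with $\tau$ in place of $\Psi$. Then $\mathbf x\equiv(x,x_T)=\gamma^{-1}\int\phi_sM_s^0\overleftarrow{d\hat W_s}$. Its covariance $\Sigma$, and the covariance $\Sigma^0$ assumed by the filter, are

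$$\Sigma=\varepsilon^{-1}\!\int_0^T\phi_s\,a_s\,\phi_s^*\,ds,\qquad\Sigma^0\equiv\varepsilon^{-1}\!\int_0^T\phi^0_s\,Q_s\,\phi_s^{0*}\,ds,\qquad a_s\equiv\tilde{\mathrm E}[M^0_sM_s^{0*}\,|\,w].$$

Let $\mathbf n$ be a standard normal vector in $\mathbb R^{p-n}$, independent of everything else, and put $dy^0\equiv x\,dt+dB'$. The pair $(y^0,x_T+\mathbf n)$ is then $\mathbf x$ plus white noise on $\mathbb H$.

We use the **HSI inequality** [9, Theorem 2.2]. Let $Z$ be a centered random vector in $\mathbb R^d$ with a smooth density. Suppose that a random matrix $\mathcal T$ satisfies $\mathrm E[Z\varphi(Z)]=\mathrm E[\mathcal T\nabla\varphi(Z)]$ for smooth test functions $\varphi$. Then $\mathrm E[\mathcal T|Z]$ is called a Stein kernel.

Suppose also that $\mathrm E\|\mathcal T-1\|_{HS}^2\le s^2$, and that the Fisher information of $Z$ relative to $N(0,1)$ is at most $I$. Then the entropy of $Z$ relative to $N(0,1)$ is at most

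$$\tfrac12s^2\log(1+I/s^2).\tag{26}$$

## 4.2 Lemma

*Uniformly in $\mathbf f\in\mathbb H$ and $s\le T$,*

$$|\langle\mathbf f,(\Sigma-\Sigma^0)\mathbf f\rangle|\prec\theta^{1/4}\langle\mathbf f,(1+\Sigma^0)\mathbf f\rangle,\qquad\|(1+\Sigma)^{-1/2}\phi_s\|^2\prec\gamma.\tag{27}$$

**Proof:** Put $g_s=\phi_s^*\mathbf f$ and $g^0_s=\phi_s^{0*}\mathbf f$. By the remarks after Lemma 3.3,

$$|g_s-g_t|\prec\Delta^{1/2}\|\mathbf f\|\qquad(|s-t|\le\Delta,\ \Delta\ge\varepsilon).\tag{28}$$

Divide $[0,T]$ into intervals $I$ of length comparable to $\Delta=\varepsilon\theta^{-1/2}$. Since $\int|M-M^0|dt\prec\varepsilon$, Lemma 3.4 gives $\int_I(M^0M^{0*}-Q)dt\prec\Delta\theta^{1/4}$.

Given $w$, the process $M^0$ is Gaussian. The moments of its supremum and of its quadratic functionals are therefore controlled by their quantiles. It follows that $a\prec1$ and $\int_I(a-Q)dt\prec\Delta\theta^{1/4}$.

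By (28), freezing $g$ on each $I$ changes it by $O_\prec(\gamma\theta^{1/4})\|\mathbf f\|$ in $L^2$. Therefore

$$\Big|\int g^*(a-Q)g\,ds\Big|\prec\theta^{1/4}\big(\|g\|^2+\varepsilon\|\mathbf f\|^2\big).$$

Variation of constants gives

$$g_s=g^0_s+\int_s^T\beta_s^*(\Psi_t\Psi_s^{-1})^*A_t^*\,g^0_t\,dt,$$

so that $\|g-g^0\|\prec\theta\|g^0\|$. This step uses the fact that the extra drift $\beta A$ factors through $\beta$. Since $Q$ is uniformly positive, the first assertion follows.

For the second, average (28) over an interval of length $\gamma$ containing $s$:

$$|g_s|^2\prec\gamma^{-1}\|g\|^2+\gamma\|\mathbf f\|^2\prec\gamma\langle\mathbf f,(1+\Sigma)\mathbf f\rangle.\qquad◊$$

## 4.3 Proposition

*Given $w$, the entropy of $(y^0,x_T+\mathbf n)$, relative to the centered Gaussian law with the same covariance $1+\Sigma$, is $O_\prec(\theta)$.*

**Proof:** Let $\mathcal D_t$ be the Malliavin derivative with respect to $\hat W$. By (20), $\mathcal D_tM^0_s$ is a function of $w$. It vanishes for $t<s$, and otherwise has norm at most $C\gamma^{-1}e^{-c(t-s)/\varepsilon}$.

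Duality between $\mathcal D$ and the backward integral [14] gives $\tilde{\mathrm E}[\mathbf x\varphi(\mathbf x)]=\tilde{\mathrm E}[\mathcal T\nabla\varphi(\mathbf x)]$, where

$$\mathcal T=\gamma^{-1}\int_0^T\phi_tM^0_t(\mathcal D_t\mathbf x)^*dt=\mathcal T_1+\mathcal T_2,$$

$$\mathcal T_1=\varepsilon^{-1}\!\int_0^T\phi_sM^0_sM_s^{0*}\phi_s^*\,ds,\qquad\mathcal T_2=\varepsilon^{-1}\!\int_0^T\phi_tM^0_t\Big(\int_0^t\phi_s\,\mathcal D_tM^0_s\,d\hat W_s\Big)^*dt.$$

For a random operator $\mathcal U$, let $|||\mathcal U|||$ be the conditional $L^2$ norm of $\|(1+\Sigma)^{-1/2}\mathcal U(1+\Sigma)^{-1/2}\|_{HS}$. By (27),

$$|||\mathcal D_t\mathcal T_1|||\prec\varepsilon^{-1}\gamma\int_0^\infty\gamma^{-1}e^{-cs/\varepsilon}ds\prec1.$$

Since $\mathcal T_1$ has mean $\Sigma$, the Gaussian Poincaré inequality gives $|||\mathcal T_1-\Sigma|||^2\prec\theta$.

The variable $M^0_t$ depends only on increments of $\hat W$ after time $t$. By Fubini's theorem, $\mathcal T_2$ is therefore a backward Itô integral in $s$. Its integrand obeys the same bound as $\mathcal D_t\mathcal T_1$, so $|||\mathcal T_2|||^2\prec\theta$.

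Let $Z$ be $(1+\Sigma)^{-1/2}$ applied to $\mathbf x$ plus white noise, projected on the first $d$ eigenvectors of $\Sigma$. It satisfies the Stein identity with the corresponding block of $(1+\Sigma)^{-1/2}(1+\mathcal T)(1+\Sigma)^{-1/2}$. So we may take $s^2\prec\theta$ in (26), for all $d$.

Adding a standard normal vector makes the Fisher information matrix at most $1$. The information matrix of $Z$ is therefore at most $1+\Sigma$. Since $Z$ has identity covariance, we may take $I=\mathrm{tr}\,\Sigma\prec\varepsilon^{-1}$. Apply (26) and let $d\to\infty$. ◊

# 5 The Riccati Equation

## 5.1 Notation

Let $\Theta(t,s)$ be the propagator of $DU=-KU\,dt$. Like $K$, it is a function of $w$. By (7),

$$K_t=\int_0^t\Theta(t,s)\big(K_s^2+\varepsilon^{-1}\beta_sQ_s\beta_s^*\big)\Theta(t,s)^*\,ds.\tag{29}$$

Dropping the term $-K^2$ from (7) gives the crude bound $K\prec\varepsilon^{-1}$.

## 5.2 Proposition (Subelliptic Estimate)

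*On $[\theta/2,T]$ we have $K^{-1}\prec\theta^2$. Moreover $\Theta(T,0)\prec\varepsilon^j$ for every $j$.*

**Proof: Step I.** Fix $t$ and a vertical vector $a$. Put $\mathcal N^2=\langle a,K_ta\rangle$ and $l_s=\tau_s^*\Theta(t,s)^*a$, so that $\dot l_s=\tau_s^*K_s\Theta(t,s)^*a$. Norms without subscripts are in $L^2[t-\theta^2,t]$.

For a vertical vector field $U$, put $\tilde U_s=\tau_s^{-1}U(m_s)$ and $U^i=\Pi[F\sigma e_i,U]$. By (9),

$$d\tilde U=\sum_i\tilde U^i\,dw^i+O_\prec(1)\,dt.$$

Let $\mathcal U_2$ consist of the fields $\Pi[F_i,F_j]$ with $i,j\le n$. Let $\mathcal U_{k+1}$ consist of $\mathcal U_k$ together with all $U^i$ for $U\in\mathcal U_k$. By induction, $\mathcal U_k$ and the horizontal fields generate the same module as the brackets of length at most $k$. Hence $\mathcal U_r$ spans $V$ everywhere.

Put $\mathcal N_k^2=\sum_{U\in\mathcal U_k}\|\langle l,\tilde U\rangle\|^2$. By (29), $\|\dot l\|\prec\mathcal N$ and $\mathcal N_2\prec\mathcal N/\omega_2$.

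**Step II.** Let $2\le k<r$. Divide $[t-\theta^2,t]$ into equal intervals of length $\Delta$ comparable to $1/\omega_k$. On one such interval $I$, with left endpoint $s_0$, put $\Lambda_I=\|l\|_{L^2(I)}+\|\dot l\|_{L^2(I)}$. Then $\Delta^{1/2}|l_{s_0}|\le C\Lambda_I$, and for $s\in I$,

$$\langle l_s,\tilde U_s\rangle=\langle l_{s_0},\tilde U_{s_0}\rangle+\sum_i\langle l_{s_0},\tilde U^i_{s_0}\rangle(w^i_s-w^i_{s_0})+O_\prec(\Delta^{1/2})\Lambda_I.$$

Consider the Gram matrix, in $L^2(I)$ modulo constants, of $w^1,\dots,w^n$. Divided by $\Delta^2$, it has a fixed law. Its inverse has all moments, by the Brownian small ball estimate and a net on the unit sphere. The inverse Gram matrix is therefore $O_\prec(\Delta^{-2})$, and a fine grid makes this uniform in $s_0$. Hence

$$\Delta^2\sum_i\langle l_{s_0},\tilde U^i_{s_0}\rangle^2\prec\int_I\langle l,\tilde U\rangle^2ds+\Delta^2\Lambda_I^2.$$

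The oscillation of $\langle l,\tilde U^i\rangle$ on $I$ is $O_\prec(1)\Lambda_I$. Summing over $I$, we obtain

$$\mathcal N_{k+1}\prec\omega_k^{1/2}\mathcal N_k+\omega_k^{-1/2}(\|l\|+\|\dot l\|).$$

These estimates are pathwise, so they hold for all $a$ and $t$ simultaneously.

**Step III.** By induction, $\mathcal N_k\prec(\mathcal N+\|l\|)/\omega_k$. Since $\|l\|\prec\mathcal N_r$, it follows that $\|l\|\prec\theta^2\mathcal N$. Then

$$|a|^2\prec|l_t|^2\le2\theta^{-2}\|l\|^2+2\theta^2\|\dot l\|^2\prec\theta^2\mathcal N^2.$$

This is the first assertion.

If $DU=-KU\,dt$, then $d\log|U|^2\le O(1)\,dt+O(1)\,dw$, so $|U|\prec|U_0|$. On $[\theta/2,T]$, equation (7) gives

$$\frac{d}{dt}\langle U,K^{-1}U\rangle\le-|U|^2\le-\|K^{-1}\|^{-1}\langle U,K^{-1}U\rangle.$$

The second assertion follows, since $\theta\cdot\theta^{-2}$ is a negative power of $\varepsilon$. ◊

## 5.3 Proposition

*Suppose that $X_0$ lies in a fixed compact set of regular points. Write $K$ in blocks for $V=H_2\oplus\dots\oplus H_r$. On $[\theta/2,T]$,*

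$$K_{kk}=\omega_kP_k(m)+O_\prec(\omega_{k+1}),\qquad K_{kj}\prec\omega_k\quad(j<k).$$

**Proof:** Use a frame adapted to the layers. In Itô form, (7) and (9) give

$$dK=\sum_i(C_iK+KC_i^*)\,dw^i+\Big(\sum_iC_iKC_i^*+C_0K+KC_0^*+\omega_2^2P_2^2-K^2\Big)dt.\tag{30}$$

All the $C_i$ are bounded. For $i\ge1$, the matrix $C_i$ raises the layer by at most one, and its part $H_k\to H_{k+1}$ is $-\mathrm{ad}_{\sigma e_i}$.

We use boundedly many damping arguments. Each discards an initial time interval, whose length is a small fixed fraction of $\theta$.

**Step I.** Let $\Pi_k$ project onto $H_k\oplus\dots\oplus H_r$. Put $y_k=\mathrm{tr}\,\Pi_kK$ and $\rho_k=\|\Pi_kK\|_{HS}\ge cy_k$. We claim that $y_k\prec\omega_k$.

For $k\ge3$ we have $\mathrm{tr}\,\Pi_kC_iKC_i^*\le Cy_{k-1}$. So for $k=2$, and then by induction, (30) gives

$$dy_k\le\big(-\tfrac12\rho_k^2+O_\prec(\omega_k^2)\big)dt+O(\rho_k)\,dw.$$

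Over a polynomially long time, a Brownian motion with fixed negative drift rises by at most $O_\prec(1)$. After a time change, this lets us absorb the martingale term:

$$y_k(t)-y_k(s)\le\int_s^t\big(O_\prec(\omega_k^2)-cy_k^2\big)dt+O_\prec(1).$$

Above a level $O_\prec(\omega_k)$, the process $y_k$ thus halves within time $C/y_k$, and cannot rise by more than $O_\prec(1)$. Hence $y_k\prec\omega_k+\theta^{-1}\prec\omega_k$.

**Step II.** We prove by induction on $k$ that $\rho_k\prec\omega_k$ and that $K_{kk}$ has the stated expansion. For $k=2$ the first claim follows from Step I.

Let $k\ge3$. For $j<k$, let $R_j$ be the restriction of $\Pi_kK$ to $H_j$. Then $|R_j|\le\rho_{k-1}\prec\omega_{k-1}$. By (30) and the induction hypothesis,

$$dR_j=-\omega_jR_jP_j\,dt+\Big[O_\prec(\omega_j)\Big(1+\sum_{i<j}|R_i|\Big)+O_\prec(\omega_{j+1})\sum_{j\le i<k}|R_i|\Big]dt+O_\prec(\omega_{k-1})\,dw.$$

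Apply (15) successively for $j=2,\dots,k-1$. This gives $R_j\prec1+\omega_{k-1}/\omega_{j+1}$. Thus $R_j\prec1$ for $j\le k-2$, and $R_{k-1}\prec\omega_k$. With Step I, this shows that $\rho_k\prec\omega_k$.

**Step III.** For $k\ge3$, put $R=K_{k,k-1}$. Its equation now reads

$$dR=-\omega_k^2RP_{k-1}\,dt-\omega_k^2\sum_i\mathrm{ad}_{\sigma e_i}P_{k-1}\,dw^i+O_\prec(\omega_k)\,dw+O_\prec(\omega_k^2)\,dt.$$

Let $Z=\frac12\omega_k^{-2}RP_{k-1}^{-1}R^*$, so that $Z\prec1$. By Itô's formula and (2),

$$dZ=(\omega_k^2P_k^2-RR^*)\,dt+O_\prec(\omega_k)(dw,dt).$$

For $i>k$, positivity of $K$ gives $|K_{ki}|^2\le y_ky_{k+1}\prec\omega_k^{3/2}$. So (30) yields

$$dK_{kk}=\big(2\omega_k^2P_k^2-RR^*-K_{kk}^2+O_\prec(\omega_k^{3/2})\big)dt+O_\prec(\omega_k)\,dw.$$

Put $\tilde K=K_{kk}-Z$, taking $Z=0$ when $k=2$. In all cases

$$d\tilde K=\big(\omega_k^2P_k^2-\tilde K^2+O_\prec(\omega_k^{3/2})\big)dt+O_\prec(\omega_k)\,dw.$$

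With $K_\pm=\tilde K\pm\omega_kP_k$, this implies

$$dK_-=-\tfrac12(K_+K_-+K_-K_+)\,dt+O_\prec(\omega_k^{3/2})\,dt+O_\prec(\omega_k)\,dw.$$

Since $c\omega_k\le K_+\prec\omega_k$, estimate (15) gives $K_-\prec\omega_k^{1/2}$. ◊

# 6 The Conditional Law of the State

We return to the original measure and time origin, under the assumptions of Sections 1.1 and 1.2. Let $\mathcal W_\ell$ denote the Wasserstein distance of order $\ell\ge1$, and $N(0,1)$ the standard normal law on a Euclidean space. Recall that $\theta=\varepsilon^{2^{-r}}$. Constants do not depend on $\varepsilon$, on $t$, or on the law of $X_0$.

## 6.1 Theorem

*Let $U_t$ be the orthogonal projection of $X_t-\hat X_t$ onto $T_{m_t}N$. For every $\ell\ge1$ and all small $\varepsilon$,*

$$\sup_{t\ge2\theta}\ \mathrm E\Big[\mathcal W_\ell^\ell\Big(\mathrm{Law}\big(\Xi_t^{-1/2}U_t\,\big|\,\mathcal Y_t\big),\ N(0,1)\Big)\Big]\le C_\ell\,\theta^{1/6}.$$

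**Proof: Step I.** Let $j\theta$ be the start of the run which supplies the output at time $t$. Condition on $X$ and $Y$ up to time $j\theta$. The initial error divided by $\gamma$ has Gaussian tails, so the requirement of Section 3.1 holds off a negligible event.

Always $|\Xi_t^{-1/2}U_t|\le C/\varepsilon$, so negligible events may be ignored. The function $\mathcal W_\ell^\ell$ is convex under mixtures. It therefore suffices to prove the bound for one run with fixed initial data. We use the notation of Sections 3–5, and work first under $\tilde{\mathrm P}$.

**Step II.** Put $f_t=\Theta(T,t)K_t$ and

$$\mathcal E^0\equiv(1+K_T)^{-1/2}\Big(x_T+\mathbf n-\int_0^Tf\,dy^0\Big).$$

Condition on $w$. If $\mathbf x$ were Gaussian with covariance $\Sigma^0$, then $\int f\,dy^0$ would be the Kalman–Bucy estimate of $x_T$, with error covariance $K_T$. In that case $\mathcal E^0$ would be standard normal and uncorrelated with $y^0$.

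By (27), the actual covariance of $\mathcal E^0$ is therefore $1+O_\prec(\theta^{1/4})$. Its correlation with each linear functional of $y^0$ is $O_\prec(\theta^{1/4})$, uniformly in the functional. The Gaussian law with these covariances is within $O_\prec(\theta^{1/4})$, in total variation, of one in which $\mathcal E^0$ is standard normal and independent of $y^0$. By Proposition 4.3 and Pinsker's inequality, so is the actual law.

By Lemma 3.3, $\zeta_T$ is standard normal and independent of $(w,y^0,B^\perp,\mathcal E^0)$. Hence the joint law of $(w,y^0,B^\perp)$ and $(\zeta_T,\mathcal E^0)$ is within $C\theta^{1/5}$ of a product whose second factor is $N(0,1)$.

Given $w$, the vector $\mathcal E^0$ is a polynomial of degree two in Gaussian variables. Hypercontractivity therefore gives $\mathcal E^0\prec1$.

**Step III.** Put $dy^1\equiv dy-\bar x\,dt$. By (13) and Proposition 3.5,

$$dy^1=dy^0+O_\prec(1)\,dt,\qquad dy^\perp=dB^\perp+O_\prec(1)\,dt.$$

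The extra drifts are functions of $(W,B^1)$. Condition on $(W,B^1,\mathbf n)$ and apply the Cameron–Martin formula. Replacing $(y^0,B^\perp)$ by $(y^1,y^\perp)$ then costs $O_\prec(\theta^{1/2})$ in total variation.

Define $\mathcal E$ as $\mathcal E^0$ was defined, but with $y^1$. Since $\int ff^*dt\le K_T$ by (29), we have $\mathcal E-\mathcal E^0\prec\theta^{1/2}$.

The observations are determined by $(w,y^1,y^\perp)$, and returning to $\mathrm P$ costs $O(\theta^{1/4})$. Thus $\mathcal Z\equiv(\zeta_T,\mathcal E)$ satisfies

$$\mathrm E\,\big\|\mathrm{Law}(\mathcal Z\,|\,\mathcal Y_T)-N(0,1)\big\|_{TV}\le C\theta^{1/5},\qquad\mathcal Z\prec1.\tag{31}$$

**Step IV.** By (7) and (23),

$$D(\bar x-\hat u)=-K(\bar x-\hat u)\,dt+\beta A\bar x\,dt-K\,dy^1.$$

Therefore

$$u_T-\hat u_T=\Big(x_T-\int_0^Tf\,dy^1\Big)+\Theta(T,0)u_0+\int_0^T\Theta(T,t)\beta A\bar x\,dt+O_\prec(1).$$

Multiply by $(1+K_T)^{-1/2}$, which is $O_\prec(\theta)$ by Proposition 5.2. The same proposition disposes of the term containing $u_0$. By (29) and the Cauchy–Schwarz inequality, the last integral contributes at most $C\gamma\|\bar x\|_{L^2}\prec\theta^{1/2}$. Hence

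$$(1+K_T)^{-1/2}(u_T-\hat u_T)=\mathcal E+O_\prec(\theta^{1/2}).$$

In particular $\varepsilon\hat u_T\prec\gamma$. By Taylor's theorem, the frame components of $U_T$ are

$$\big(\gamma z_T,\ \varepsilon(u_T-\hat u_T)\big)+O_\prec(\varepsilon).\tag{32}$$

It follows that

$$\Xi_T^{-1/2}U_T=\mathcal Z+O_\prec(\theta^{1/2}).\tag{33}$$

Take a maximal coupling in (31). Since $\mathcal Z\prec1$, its cost in $\mathcal W_\ell^\ell$ is $O(\varepsilon^{-\kappa}\theta^{1/5})$ for every $\kappa>0$. Together with (33), this proves the theorem. ◊

## 6.2 Theorem (Ball–Box Formula)

*Let $N_0$ be a compact set of regular points. Let $\mathcal R_\varepsilon$ act on $H_k$ as multiplication by $\varepsilon^{-(1-2^{-k})}$, and let $P=P_1\oplus\dots\oplus P_r$ be given by (2). For every $\ell\ge1$ and all small $\varepsilon$,*

$$\sup_{t\ge2\theta}\ \mathrm E\Big[\mathcal W_\ell^\ell\Big(\mathrm{Law}\big(\mathcal R_\varepsilon\exp^{-1}_{\hat X_t}X_t\,\big|\,\mathcal Y_t\big),\ N\big(0,P(\hat X_t)\big)\Big);\ \hat X_t\in N_0\Big]\le C_{\ell,N_0}\,\theta^{1/6}.$$

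*Here $\exp^{-1}$ denotes a measurable choice of shortest preimage.*

**Proof:** Off a negligible event, a run with $\hat X_t\in N_0$ starts in a slightly larger compact set of regular points. So Proposition 5.3 applies.

The frame components of $\exp^{-1}_{\hat X_T}X_T$ are also given by (32), and $\|\varepsilon\mathcal R_\varepsilon\|\le\theta$. Hence (33) gives

$$\mathcal R_\varepsilon\exp^{-1}_{\hat X_T}X_T=\mathcal R_\varepsilon\Xi_T^{1/2}\big(\mathcal Z+O_\prec(\theta^{1/2})\big)+O_\prec(\theta).$$

The matrix $\mathcal R_\varepsilon\Xi_T^{1/2}$ is determined by the observations. The vertical $(k,j)$ block of $\mathcal R_\varepsilon\Xi_T\mathcal R_\varepsilon$ is $(\omega_k\omega_j)^{-1/2}(1+K_T)_{kj}$. By Proposition 5.3, and because $|\hat X_T-m_T|\prec\gamma$,

$$\mathcal R_\varepsilon\Xi_T\mathcal R_\varepsilon=P(\hat X_T)+O_\prec(\theta).$$

Conclude from (31) as before. ◊

In particular, at regular points the conditional mean of $\exp_{\hat X_t}^{-1}X_t$ is of smaller order than its standard deviation in every layer. Thus $\hat X_t$ is an approximate exponential barycentre, in the terminology of [3], of the exact conditional law.

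## 6.3 Corollary

*In the following statements, $o(1)$ tends to zero in probability, uniformly in $t\ge2\theta$.*

*(i) Uniformly in $a\in T_{m_t}N$,*

$$\mathrm E\big[\langle a,X_t-\hat X_t\rangle^2\,\big|\,\mathcal Y_t\big]=(1+o(1))\,\mathrm{Var}\big(\langle a,X_t\rangle\,\big|\,\mathcal Y_t\big).$$

*The conditional variance is the least conditional mean square error that any estimator can have in the direction $a$.*

*(ii) On $\{X_t\in N_0\}$, the $p$ largest eigenvalues of the conditional covariance matrix of $\psi(X_t)$ are $1+o(1)$ times those of $\bigoplus_k\varepsilon^{2-2^{1-k}}P_k(X_t)$.*

**Proof:** By Theorem 6.1 with $\ell=2$, the vector $\Xi_t^{-1/2}U_t$ has conditional mean $o(1)$ and conditional covariance $1+o(1)$. This gives (i).

By Theorem 6.2, applied to a slightly larger compact set, the conditional covariance of $\exp^{-1}_{\hat X_t}X_t$ lies between the two matrices $(1\pm o(1))\mathcal R_\varepsilon^{-1}P\mathcal R_\varepsilon^{-1}$. Passing to $X_t-\hat X_t$ changes each principal standard deviation by $O_\prec(\varepsilon)$, which is of smaller order. Continuity of $P$ gives (ii). ◊

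## 6.4 Examples

Let $N$ be the unit quaternions in $\mathbb R^4$, and let $dX=Xi\circ dW^1+Xj\circ dW^2$. This describes an attitude disturbed about two body axes. Since $[Xi,Xj]=2Xk$, the principal conditional variances are asymptotically

$$\varepsilon,\qquad\varepsilon,\qquad\sqrt3\,\varepsilon^{3/2}.$$

Next take a compact quotient of the Engel group, isometrically embedded. Let it have an orthonormal frame whose nonzero brackets are $[F_1,F_2]=F_3$ and $[F_1,F_3]=F_4$. For the generator $\frac12(F_1^2+F_2^2)$, the principal conditional variances are asymptotically

$$\varepsilon,\qquad\varepsilon,\qquad\tfrac12\,3^{1/2}\,\varepsilon^{3/2},\qquad\tfrac12\,3^{1/4}\,\varepsilon^{7/4}.$$

Neither answer changes when a smooth drift is added.
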